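# The Price of Graceful Degradation in Linearly Coded Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching schemes such as OverSketch lose accuracy gradually when more workers straggle than planned, whereas codes are accurate above a recovery threshold and fail below it. We determine how far these properties can be combined with linear encoding, bilinear workers and linear decoding. Each of $P$ workers stores a $1/N$ fraction of both inputs, workers straggle independently, and the loss is the normalized mean squared error on Gaussian inputs. Let $k<N<K<P$ grow in fixed proportions. If the loss vanishes when $K$ workers return on average, then the loss when $k$ return is asymptotically at least $(N-k)/(K-k)$. We find the exact optimum, which equals this ratio when $K-k$ divides $N$, and attain it in exact arithmetic with an interleaved MatDot code. For example, vanishing loss at $1.05N$ workers forces a loss of 50% at $0.95N$ workers, where counting dimensions gives only 5%. For deterministic schemes with worst-case stragglers and sufficiently many workers, we also prove a tight bound on the area under the loss curve.

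**Keywords:** straggler mitigation, graceful degradation, coded matrix multiplication, lower bounds

## 1 Introduction

Large matrix products are routinely divided among thousands of inexpensive cloud workers, some of which fail or finish late. The number of these *stragglers* is unknown when the job is launched. A scheme should therefore be judged both at the number of stragglers it was designed for and when that number is exceeded. Suppose that each worker can hold a $1/N$ fraction of each input. The two main remedies behave differently:

- **Codes** recover the product exactly from any $2N-1$ workers [2], and to any prescribed accuracy from any $N$ workers [4]. They promise nothing below the threshold.
- **Sketches** make an error even when few workers straggle, but each further straggler increases it only slightly. Gupta, Wang, Courtade and Ramchandran [1] call this *graceful degradation* and present it as an advantage of their OverSketch algorithm over codes.

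Can OverSketch be improved until it is as accurate as a good code, while keeping this advantage? For data storage, the two goals are compatible. A systematic maximum distance separable code recovers everything above its threshold, and below the threshold it loses only the erased symbols. We show that linearly coded multiplication has no such scheme, and we compute what is possible instead.

### 1.1 Main Contributions

Our lower bounds cover all linear encoders, all bilinear worker computations and all linear decoders, with no limit on precision. Let $L(k)$ be the normalized mean squared error on Gaussian inputs when the $P$ workers return independently, $k$ of them on average. Outputting zero has loss $1$.

1. **An exact trade-off.** Let $k<N<K<P$ grow in fixed proportions, and require $L(K)\to0$. The smallest possible limit of $L(k)$ is
$$
\Phi(k,K)=\frac1N\sum_{j\ge0}\min\big\{N-k,\ (N-j(K-k))_+\big\}\ \ge\ \frac{N-k}{K-k}. \tag{1}
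$$
Thus a shortfall $N-k$ equal to the overhead $K-N$ already costs at least half of the product. A new code attains (1).
2. **A finite bound.** The lower bound holds for finite parameters with an explicit error term. It shows that, at low redundancy, beating the uncoded algorithm by a sufficiently large *constant* factor already forces a cliff.
3. **An area law.** For deterministic schemes with sufficiently many workers, the worst-case losses, summed over the number of returned workers, are at least $N-\theta$ for any fixed $\theta>0$. This is tight, and is about twice what counting dimensions gives.

These results do not affect the guarantees of [1], which concern a fixed, nonzero sketching error. They limit how far such a scheme can be pushed towards the accuracy of a code.

### 1.2 Related Work

MatDot codes [2] have exact recovery threshold $2N-1$, and Yu, Maddah-Ali and Avestimehr [3] proved a matching converse for linear codes. Jeong, Devulapalli, Cadambe and Calmon [4] showed that evaluation points near zero lower the threshold to $N$ at arbitrarily small error, and that $N$ is optimal. The precision this requires is studied in [5]. These converses concern a single number of returned workers.

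The closest work is the successive approximation coding of Kiani and Draper [6]. Their two-group code approximates a sum of $s$ of the $N$ block products from $s$ workers, and the whole product from $N+s$ workers. With threshold $K$, it therefore delivers $K-N$ blocks early. When $K-k$ divides $N$, our code delivers $N/(K-k)$ times as many from $k$ workers. Other approaches give extra protection to blocks of large norm [7] or combine codes with sketches [8]; see [9] for a survey. We know of no earlier converse for matrix multiplication that links the errors at two different numbers of workers.

For binary erasure codes, such two-point converses were proved by Roozbehani and Polyanskiy [10]. The ratio in (1) also arises in that setting, as the lower bound that the area theorem [11] gives for the extrinsic erasure probability. However, the data loss of a systematic erasure code never exceeds the erasure rate. Here the ratio bounds the loss itself, however rare the stragglers are.

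Several of our tools are borrowed. Hiding $\mathbf A$ from some workers and $\mathbf B$ from the rest is the standard idea behind bounds of the form $2N-1$. We combine it with Fourier expansion on the Boolean cube [12] and the two-constants theorem [13], used much as in [14]. Our codes use the small evaluation points of [4], together with rescalings of the kind used for border rank [15].

## 2 Preliminaries

The inputs are $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf B\in\mathbb R^{n\times l}$. We write $[P]=\{1,\dots,P\}$ and $x_+=\max\{x,0\}$.

**Definition 2.1.** A *scheme* gives each worker $w\in[P]$ the values $f_w(\mathbf A)$ and $g_w(\mathbf B)$, where $f_w$ and $g_w$ are linear maps of ranks at most $mn/N$ and $nl/N$. The maps may be random, independently of the inputs and the stragglers. When the set $S$ of workers returns, a *linear decoder* outputs
$$
\hat{\mathbf C}=\sum_{w\in S}\beta_w\big(f_w(\mathbf A),g_w(\mathbf B)\big),
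$$
where the $\beta_w$ are bilinear maps into $\mathbb R^{m\times l}$ that may depend on $S$ and on all the encoders.

This allows a worker to return any number of bilinear functions of its data. A scheme is *inner* if $f_w(\mathbf A)=\mathbf A\mathbf U_w$ and $g_w(\mathbf B)=\mathbf V_w^T\mathbf B$, with $\mathbf U_w,\mathbf V_w\in\mathbb R^{n\times b}$ and $b=n/N$. It is a *sketch* if moreover $\mathbf U_w=\mathbf V_w$. MatDot codes are inner. The OverSketch workers assigned to one output block form a sketch in which the $\mathbf U_w$ are independent Count-sketch matrices. (The letter $N$ has a different meaning in [1].)

**Definition 2.2.** For fixed encoders, the *loss* of $S$ is
$$
\ell(S)=\min_{\text{linear decoders}}\frac{\mathbb E\|\mathbf{AB}-\hat{\mathbf C}\|_F^2}{mnl}\in[0,1],
$$
where $\mathbf A$ and $\mathbf B$ have independent standard Gaussian entries. For real $k\in[0,P]$, let $L(k)=\mathbb E\,\ell(S)$, where each worker belongs to $S$ independently with probability $k/P$. This expectation includes any randomness in the encoders.

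Counting dimensions gives $L(k)\ge1-k/N$; see Appendix A.

We define $\Phi(k,K)$ by (1) for all reals $0\le k<N\le K$. It has a simple description. Cut $[0,N)$ into consecutive intervals of length $K-k$, the last possibly shorter. Mark the first $N-k$ units of each interval, or all of it if it is shorter than that. Then $\Phi$ is the marked fraction. Consequently:

- $(N-k)/(K-k)\le\Phi(k,K)\le1$, with equality on the left if $N/(K-k)$ is an integer;
- $\Phi(k,N)=1$;
- $\Phi(k,K)=1-k/N$ exactly when $K\ge N+k$.

## 3 Loss Analysis: Falling Short of the Design Point

Our main theorem converts accuracy at $K$ workers into inaccuracy at $k$ workers.

**Theorem 3.1.** *Let $0\le k<N\le K<K'\le P$ be reals, and put*
$$
D=K'-k,\qquad \omega=\frac{(K'-K)^2}{18D^2}.
$$
*Every scheme satisfies*
$$
L(k)\ \ge\ \Phi(k,K')-6\left(\frac{N\,L(K)}{D}\right)^{\omega}. \tag{2}
$$

*Proof.* See Appendix A.

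Some straggling at the design point is necessary. If $K=P=N$, the uncoded algorithm has $L(K)=0$ and $L(k)=1-k/N$.

The idea of the proof is to divide the returned workers into two groups. The part of $\mathbf A$ hidden from the first group, multiplied by the part of $\mathbf B$ hidden from the second, contributes at least $1-k/N$ to the loss. We then move the dividing line in steps of slightly more than $K-k$ workers. Accuracy at $K$ forces successive contributions to be nearly disjoint, so they add up to (1).

The difficulty is that this disjointness concerns *overlapping* groups, whose union may have only $k$ workers. The hypothesis on $L(K)$ says nothing directly about such groups. We reach them by analytic continuation in the size of the overlap.

The error term in (2) depends on $L(K)$ only through its ratio to $D/N$. This matters when stragglers are rare. The uncoded algorithm on $N$ of the workers has loss $p$ when workers straggle with probability $p$. The next corollary shows what it costs to improve on this by a constant factor.

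**Corollary 3.2.** *Let $C>2$, $c>0$, $0<p\le1/C$ and $N=(1-2p)P$. If a scheme has loss at most $cp$ at straggling probability $p$, then at straggling probability $Cp$ its loss is at least*
$$
1-\frac2C-6\,c^{1/(18C^2)}.
$$

*Proof.* In Theorem 3.1, take $k=(1-Cp)P$, $K=(1-p)P$ and $K'=P$. Then $\Phi(k,K')\ge1-2/C$, $\omega=1/(18C^2)$ and $NL(K)/D\le c$. ∎

Choosing $C$ large and then $c$ small brings the bound arbitrarily close to $1$. The required $c$ is extremely small, but it does not depend on $p$, $P$ or the matrix dimensions. Under the same conditions, the uncoded algorithm loses only $Cp$.

The theorem also gives a bound in the worst-case Frobenius metric of [1].

**Corollary 3.3.** *Take the parameters of Theorem 3.1 and an inner scheme with a linear decoder. For $j\in\{k,K\}$, suppose that*
$$
\mathbb E\|\mathbf{AB}-\hat{\mathbf C}\|_F^2\le\epsilon_j\|\mathbf A\|_F^2\|\mathbf B\|_F^2
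$$
*for all fixed inputs when workers return independently with probability $j/P$, and that $\epsilon_k\le1$. Let $\varphi$ be the right side of (2) with $n\epsilon_K$ in place of $L(K)$, and let $d=(1-\varphi)n$. Then*
$$
\epsilon_k\ge(1-\sqrt{\epsilon_k})^2\left(\frac1d-\frac1n\right).
$$

*Proof.* See Appendix B.

OverSketch with sketch dimension $d$ attains $2/d$ in this metric [1]. So if $d\le n/2$, the $k$ workers are worth no more than a sketch of dimension $d$, up to a constant factor. This holds even when together they store almost $n$ columns.

Finally, no choice of sketch matrices or decoding weights gives a sketch vanishing loss with fewer than about $2N$ workers, as long as a constant fraction of the workers straggle.

**Corollary 3.4.** *Fix $1\le\kappa<\min\{2,\gamma\}$. There is $c(\kappa,\gamma)>0$ such that every sketch with $P\ge\gamma N$ workers has $L(\kappa N)\ge c(\kappa,\gamma)$.*

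*Proof.* See Appendix B.

## 4 Interleaved MatDot: An Optimal Two-Level Code

A MatDot code places all $N$ block products in one coefficient of a polynomial. We place some in the coefficient of $t^{k-1}$ and the rest in the coefficient of $t^{K-1}$, following the marking that defines $\Phi$. Both coefficients then contain unwanted cross terms. These pair blocks in increasing order in one coefficient and in decreasing order in the other, so two opposite rescalings suppress them all.

### 4.1 Interleaved MatDot: The Algorithm

Let $1\le k<N\le K\le P$ be integers with $N\mid n$, and put $\Delta=K-k$. Split the inner dimension equally, so that $\mathbf{AB}=\sum_{i=0}^{N-1}\mathbf A_i\mathbf B_i$. Call $i$ *late* if $(i\bmod\Delta)<N-k$, and *early* otherwise. Exactly $N\Phi(k,K)$ indices are late. For $\mu>0$, define
$$
(a_i,\lambda_i)=\begin{cases}\big(i-(N-k),\ \mu^{i}\big)&i\text{ early},\\[2pt] \big(i+(K-N),\ \mu^{-i}\big)&i\text{ late}.\end{cases}
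$$
All the exponents $a_i$ are nonnegative.

> **Algorithm 1: Interleaved MatDot**
>
> **Input:** matrices $\mathbf A,\mathbf B$, thresholds $k,K$, parameters $\mu,\xi>0$.
>
> 1. **Encoding.** Form $p_A(t)=\sum_i\lambda_i\mathbf A_it^{a_i}$ and $p_B(t)=\sum_i\lambda_i^{-1}\mathbf B_it^{N-1-i}$.
> 2. **Computation.** Worker $w$ returns $\mathbf C_w=p_A(t_w)p_B(t_w)$, where $t_w=w\xi$.
> 3. **Decoding.** For a set $T$ of $j$ returned workers, let
> $$\boldsymbol\Gamma_j=\sum_{w\in T}\mathbf C_w\prod_{w'\in T\setminus\{w\}}(t_w-t_{w'})^{-1}.$$
> If at least $K$ workers return, output $\boldsymbol\Gamma_k+\boldsymbol\Gamma_K$. Otherwise output $\boldsymbol\Gamma_k$ if at least $k$ return, and zero if not.

For example, let $(k,N,K)=(3,4,5)$. The coefficients of $t^2$ and $t^4$ in $p_Ap_B$ are
$$
\mathbf A_1\mathbf B_1+\mathbf A_3\mathbf B_3+\mu^2\mathbf A_0\mathbf B_2
\quad\text{and}\quad
\mathbf A_0\mathbf B_0+\mathbf A_2\mathbf B_2+\mu^2\mathbf A_3\mathbf B_1 .
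$$
Each worker performs a single product, of the same size as in a MatDot code.

### 4.2 Interleaved MatDot: Approximation Guarantees

**Theorem 4.1.** *For every $\delta>0$ there are $\mu,\xi>0$ for which Algorithm 1, in exact arithmetic, has loss at most $\delta$ on every set of at least $K$ workers, and at most $\Phi(k,K)+\delta$ on every set of at least $k$ workers.*

*Proof.* See Appendix C.

The guarantee holds for every set of stragglers, while the lower bound needs only random ones. Together they determine the trade-off.

**Theorem 4.2.** *Fix $0<\kappa_0<1<\kappa_1<\gamma$. Let $N\to\infty$ through the integers, with $P=\lceil\gamma N\rceil$, $N\mid n$, and $m,l$ arbitrary. Every sequence of schemes with $L(\kappa_1N)\to0$ satisfies*
$$
\liminf_{N\to\infty}L(\kappa_0N)\ \ge\ \sum_{j\ge0}\min\big\{1-\kappa_0,\ (1-j(\kappa_1-\kappa_0))_+\big\}.
$$
*There is a sequence of interleaved MatDot codes for which $L(\kappa_1N)\to0$ and $L(\kappa_0N)$ converges to the right side.*

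*Proof.* See Appendix C.

The answer does not depend on $\gamma$. In particular, the counting bound at $\kappa_0N$ is compatible with vanishing loss at $\kappa_1N$ exactly when $\kappa_1\ge1+\kappa_0$.

**Remark 1.** Like the codes of [4], Algorithm 1 needs high precision when $\mu$ and $\xi$ are small. We do not claim that it is numerically stable.

## 5 Worst-Case Stragglers: An Area Law

The thresholds of [2], [4] and Algorithm 1 hold for every returned set, however large $P$ is. For guarantees of this kind we can constrain the whole loss curve, without assuming that the loss is small anywhere. For a deterministic scheme, let $W(k)=\max_{|S|=k}\ell(S)$.

**Theorem 5.1.** *Let $N\mid n$ and $\theta>0$. There is $P_0(n,N,\theta)$ such that every deterministic scheme with $P\ge P_0$ satisfies*
$$
\sum_{k=1}^{T}\big(1-W(k)\big)\ \le\ \sum_{k=1}^{T}\frac{\lceil k/2\rceil}{N}+\theta\qquad(1\le T\le2N-1). \tag{3}
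$$
*In particular, $\sum_{k=0}^{2N-1}W(k)\ge N-\theta$. Conversely, for every $P\ge2N-1$ there is a deterministic sketch with $1-W(k)\ge\lceil k/2\rceil/N-\theta$ for all $k\le2N-1$.*

*Proof.* See Appendix D.

A scheme tuned to one value $k\le N$ can recover a $k/N$ fraction of the product, by applying [4] to $k$ of the blocks. By (3), a scheme that must serve every $k$ can sustain only about half of this rate.

The area $N$ is approached by the sketch in the theorem and by the threshold-$N$ code of [4]. It is also approached by Algorithm 1 whenever $K-k$ divides $N$, since then $k+(K-k)\Phi(k,K)=N$. These schemes distribute the same minimal total loss in different ways. The number $P_0$ comes from Ramsey's theorem and is enormous; Theorem 3.1 has no such requirement.

## 6 Comparison with Earlier Schemes

Table 1 compares codes that are nearly exact with $K=105$ workers when $N=100$. The entries are limiting losses with exactly $k$ returned workers, computed from the formulas. The last row uses a separate code for each $k$. By Theorem 4.2, its values are asymptotically optimal when $k,N,K$ and any $P>K$ are scaled up together.

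**Table 1.** Loss below the threshold.

| | $k=99$ | $k=95$ | $k=85$ | $k=55$ |
|---|---|---|---|---|
| Counting lower bound | 0.01 | 0.05 | 0.15 | 0.45 |
| Approximate MatDot [4] | 1 | 1 | 1 | 1 |
| Two-group code [6] | 0.95 | 0.95 | 0.95 | 0.95 |
| Interleaved MatDot | **0.17** | **0.50** | **0.75** | **0.90** |

## 7 Conclusion

For linear schemes, graceful degradation conflicts with vanishing loss near the optimal threshold, and (1) is the exact asymptotic price under independent stragglers. The cliff that OverSketch was designed to avoid therefore cannot be removed from such codes by a better choice of linear encoder or decoder. Two questions remain open: the exact trade-off when $L(K)$ is a fixed positive constant, and whether nonlinear decoding changes the answer.

## Appendix

### A. Proof of Theorem 3.1

For an $n\times n$ matrix $M$, write $\tau(M)=\operatorname{tr}(M)/n$. For orthogonal projections $Z$ of $\mathbb R^{m\times n}$ and $Z'$ of $\mathbb R^{n\times l}$, define the $n\times n$ matrices
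$$
x(Z)=\tfrac1m\,\mathbb E\big[(Z\mathbf A)^T(Z\mathbf A)\big],\qquad y(Z')=\tfrac1l\,\mathbb E\big[(Z'\mathbf B)(Z'\mathbf B)^T\big].
$$
If $(E_i)$ is an orthonormal basis of the range of $Z$, then $x(Z)=\frac1m\sum_iE_i^TE_i$. Hence $x(Z)\succeq0$, the map $x$ is additive over projections with orthogonal ranges, $x(\mathrm{Id})=I$, and $\tau(x(Z))=\operatorname{rank}(Z)/(mn)$. The analogous facts hold for $y$. By independence of $\mathbf A$ and $\mathbf B$,
$$
\frac{\mathbb E\|(Z\mathbf A)(Z'\mathbf B)\|_F^2}{mnl}=\tau\big(x(Z)y(Z')\big). \tag{4}
$$

For $H\subseteq[P]$, let $X_H$ be the orthogonal projection onto $\bigcap_{w\in H}\ker f_w$, and $Y_H$ the one onto $\bigcap_{w\in H}\ker g_w$. Put $x_H=x(X_H)$ and $y_H=y(Y_H)$. For $H\subseteq H'$, the facts above and the rank constraint give
$$
0\preceq x_{H'}\preceq x_H\preceq x_\emptyset=I,\qquad \tau(x_H-x_{H'})\le\frac{|H'\setminus H|}{N}, \tag{5}
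$$
and likewise for $y$. Thus $\tau(x_Hy_G)$ is nonnegative and does not increase when $H$ or $G$ grows. Since $\tau((I-x_H)(I-y_G))\ge0$, we also have
$$
\tau(x_Hy_G)\ge1-\frac{|H|+|G|}{N}. \tag{6}
$$

The proof rests on two lemmas. The first adds the losses from several divisions of $S$.

**Lemma A.1.** *Let $H_0\subseteq\dots\subseteq H_r$ and $G_0,\dots,G_r$ be sets of workers with $S\subseteq H_j\cup G_j$ for all $j$. Then*
$$
\ell(S)\ge\sum_{j=0}^{r-1}\tau\big((x_{H_j}-x_{H_{j+1}})\,y_{G_j}\big)+\tau(x_{H_r}y_{G_r}).
$$

*Proof.* Fix a decoder and regard its error as a linear map on $\mathbb R^{m\times n}\otimes\mathbb R^{n\times l}$. The mean squared error on Gaussian inputs is the squared Hilbert–Schmidt norm of this map.

Let $Z_j=X_{H_j}-X_{H_{j+1}}$ for $j<r$, and $Z_r=X_{H_r}$. These are projections with mutually orthogonal ranges. The subspaces $\operatorname{range}(Z_j)\otimes\operatorname{range}(Y_{G_j})$ are therefore mutually orthogonal.

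The decoder's output vanishes on the $j$-th subspace, because every $w\in S$ lies in $H_j$ or in $G_j$. The error there is the product itself. By (4), this subspace contributes $\tau(x(Z_j)y_{G_j})$ to the loss. Summing over $j$ proves the lemma. ∎

Taking $r=0$, $H_0=S$ and $G_0=\emptyset$, and using (6), gives the counting bound $L(k)\ge1-k/N$.

Now let the workers choose, independently and with a common distribution, whether to belong to $H$, to $G$, to both or to neither. This distribution is determined by $u=\mathbb E|H|$, $v=\mathbb E|G|$ and $s=\mathbb E|H\cap G|$. Define
$$
\Psi(u,v,s)=\mathbb E\,\tau(x_Hy_G),
$$
where the expectation also includes the encoders.

If $u+v-s\ge K$, we can thin $H\cup G$ to a set $S$ that contains each worker independently with probability $K/P$. Lemma A.1 with $r=0$ then gives
$$
\Psi(u,v,s)\le L(K)\qquad\text{whenever }u+v-s\ge K. \tag{7}
$$
The second lemma shows that $\Psi$ stays small when the overlap is too large for (7) to apply.

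**Lemma A.2.** *Let $0\le K<K'\le P$, $D\ge K'-K$ and $\omega=(K'-K)^2/(18D^2)$. Suppose that $\delta:=L(K)\le D/N$. If $u+v=K'$ and $0\le s\le\min\{u,v,D\}$, then*
$$
\Psi(u,v,s)\le\frac{3D}{N}\left(\frac{N\delta}{D}\right)^{\omega}.
$$

We use the following case of the two-constants theorem [13, §4.3]. Let $q$ be holomorphic on $\operatorname{Re}z>0$ with $|q|\le M$. Suppose that $\limsup_{z\to it}|q(z)|\le\delta\le M$ for every real $t$ with $|t|<h$. Then, for real $z_0>0$,
$$
|q(z_0)|\le M(\delta/M)^{\frac2\pi\arctan(h/z_0)}. \tag{8}
$$

*Proof of Lemma A.2.* Put $\eta=(K'-K)/3$, so that $\omega=\eta^2/(2D^2)\le1$. If $s\le3\eta$, then (7) gives $\Psi(u,v,s)\le\delta$, which suffices. Assume that $s>3\eta$, and put $\Lambda=s-\eta$. Then $2\eta<\Lambda\le D$.

*Step 1: shrinking the sets.* Independently for each worker in $H\cap G$, remove it from $H$ only with probability $\eta/s$, remove it from $G$ only with probability $\eta/s$, and otherwise leave it alone. By monotonicity,
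$$
\Psi(u,v,s)\le\Psi(u-\eta,\ v-\eta,\ \Lambda-\eta). \tag{9}
$$

*Step 2: a polynomial in the overlap.* Assign each worker independently to one of four classes:

- in $H$ only, with probability $(u-s)/P$;
- in $G$ only, with probability $(v-s)/P$;
- *active*, with probability $2\Lambda/P$;
- in neither set, otherwise.

The first three probabilities sum to $(K'-2\eta)/P\le1$. Each active worker independently draws a pair of uniform signs $(\sigma_w,\sigma'_w)$ with correlation $\rho\in[-1,1]$. It joins $H$ if $\sigma_w=1$, and joins $G$ if $\sigma'_w=1$. The resulting value of $\mathbb E\,\tau(x_Hy_G)$ is
$$
F(\rho)=\Psi\big(u-\eta,\ v-\eta,\ \Lambda(1+\rho)/2\big).
$$
The two expected sizes sum to $K+\eta$. By (7),
$$
0\le F(\rho)\le\delta\qquad\text{whenever }0\le\Lambda(1+\rho)/2\le\eta. \tag{10}
$$

Condition on the encoders and the classes. Expand $x_H=\sum_T\hat x_T\prod_{w\in T}\sigma_w$ and $y_G=\sum_T\hat y_T\prod_{w\in T}\sigma'_w$, where $T$ ranges over sets of active workers. The coefficients are symmetric matrices that do not depend on $\rho$. The conditional expectation of $\tau(x_Hy_G)$ is
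$$
\sum_T\rho^{|T|}\,\tau(\hat x_T\hat y_T).
$$
Averaging over the conditioning shows that $F(\rho)=\sum_ec_e\rho^e$ is a polynomial.

*Step 3: a bound on the complex disc.* Keep the same conditioning, and let $a$ be the number of active workers. Let $x^\circ$ be the value of $x_H$ when all $\sigma_w=-1$. By (5), $0\preceq x^\circ-x_H\preceq I$. Parseval's identity and (5) give
$$
\sum_{T\ne\emptyset}\tau(\hat x_T^2)\le\mathbb E_\sigma\tau\big((x^\circ-x_H)^2\big)\le\mathbb E_\sigma\tau(x^\circ-x_H)\le\frac{a}{2N}.
$$
The same bound holds for $y$. Since $\mathbb Ea=2\Lambda$, the Cauchy–Schwarz inequality yields $\sum_{e\ge1}|c_e|\le\Lambda/N$. Hence, for complex $|\rho|\le1$,
$$
|F(\rho)|\le F(-1)+\frac{2\Lambda}N\le\delta+\frac{2D}{N}\le M:=\frac{3D}{N}. \tag{11}
$$

*Step 4: continuation.* Substitute $\rho=(\zeta-1)/(\zeta+1)$, which maps $\operatorname{Re}\zeta>0$ onto the open unit disc. The expected overlap becomes $\Lambda\zeta/(1+\zeta)$. Let $h=\eta/(\Lambda-\eta)$, so that $\eta/D\le h<1$. Then (10) applies for $\zeta\in[0,h]$, and the right side of (9) is the value of $F$ at $\zeta=1/h$.

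For $\operatorname{Re}z>0$, put $\zeta(z)=\sqrt{z^2+h^2}$, using the principal branch, and let
$$
q(z)=F\!\left(\frac{\zeta(z)-1}{\zeta(z)+1}\right).
$$
Since $z^2+h^2\notin(-\infty,0]$, the function $\zeta(z)$ is holomorphic with positive real part. So $|q|\le M$ by (11). As $z\to it$ with $|t|<h$, we have $\zeta(z)\to\sqrt{h^2-t^2}\in(0,h]$, so $|q(z)|$ tends to a limit of at most $\delta$.

Apply (8) at $z_0=\sqrt{h^{-2}-h^2}$, where $\zeta(z_0)=1/h$. The exponent is
$$
\tfrac2\pi\arctan(h/z_0)=\tfrac2\pi\arcsin(h^2)\ge h^2/2\ge\omega .
$$
Together with (9), this gives $\Psi(u,v,s)\le M(\delta/M)^\omega\le\frac{3D}N(N\delta/D)^\omega$. ∎

*Proof of Theorem 3.1.* If $D\ge N$, then $\Phi(k,K')=1-k/N$ and the counting bound suffices. If $L(K)>D/N$, the right side of (2) is negative. Assume that neither holds.

Let $r=\lfloor k/D\rfloor+1$. Then
$$
(r-1)D\le k<rD\le k+D=K'\le P,\qquad rD<2N .
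$$
Give each worker an independent uniform label in $[0,P]$. Let $S$ consist of the workers with labels in $[0,k]$. For $0\le j\le r$, let $H_j$ consist of those with labels in $[0,jD]$, and $G_j$ of those with labels in $(jD,k]$. In particular, $G_r=\emptyset$. Lemma A.1 gives
$$
L(k)\ge\sum_{j=0}^{r-1}\mathbb E\,\tau(x_{H_j}y_{G_j})+\mathbb E\,\tau(x_{H_r})-\sum_{j=0}^{r-1}\mathbb E\,\tau(x_{H_{j+1}}y_{G_j}).
$$

By (6) and nonnegativity, the positive terms sum to at least
$$
\frac{r(N-k)+(N-rD)_+}{N}=\Phi(k,K').
$$
To check this equality, note that $N-jD\ge N-k$ for $j<r$, that $N-rD<N-k$, and that $jD>K'>N$ for $j>r$.

For $j<r$, the pair $(H_{j+1},G_j)$ has $u+v=(j+1)D+(k-jD)=K'$ and $s\le D$. By Lemma A.2, the subtracted terms sum to at most
$$
\frac{3rD}{N}\left(\frac{NL(K)}D\right)^\omega\le6\left(\frac{NL(K)}D\right)^\omega .
$$
This proves (2). ∎

### B. Proofs of Corollaries 3.3 and 3.4

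*Proof of Corollary 3.3.* Since $K<P$, with positive probability no worker returns. Hence $\epsilon_K>0$ and $\varphi<1$.

Restrict the inputs so that $\mathbf A$ has first row $\mathbf a^T$, $\mathbf B$ has first column $\mathbf b$, and all other entries vanish. Then $\hat C_{11}=\mathbf a^T\mathbf M\mathbf b$ for a random matrix $\mathbf M$. This is a linear decoder for the scheme with $m=l=1$ and the same $\mathbf U_w,\mathbf V_w$. Averaging the hypothesis over Gaussian $\mathbf a,\mathbf b$ shows that this scheme has $L(K)\le n\epsilon_K$.

Now let workers return with probability $k/P$, and put $\alpha=\mathbb E\,\tau(\mathbf M)$ and $\nu=\mathbb E\|\mathbf M\|_F^2/n$. Every multiple $t\mathbf M$ is also a linear decoder. So Theorem 3.1 gives $1-2t\alpha+t^2\nu\ge\varphi$ for all real $t$, and therefore $\alpha^2\le(1-\varphi)\nu$.

Taking $\mathbf a=\mathbf b$ to be each standard basis vector in turn gives $\alpha\ge1-\sqrt{\epsilon_k}$. Taking them Gaussian gives
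$$
n\epsilon_k\ge1-2\alpha+\nu\ge\nu-\alpha^2\ge\alpha^2\left(\frac nd-1\right).
$$
Dividing by $n$ proves the claim. ∎

*Proof of Corollary 3.4.* For a sketch, $x_H=y_H$ is the projection onto the orthogonal complement of the columns of the $\mathbf U_w$, $w\in H$. Fix $\kappa'$ with $\kappa<\kappa'<\min\{2,\gamma\}$. Put $K=\kappa N$, $K'=\kappa'N$ and $D=K'/2$, so that $D\ge K'-K$. By (5),
$$
\Psi(D,D,D)=\mathbb E\,\tau(x_H)\ge1-\kappa'/2 .
$$
By Lemma A.2, either $L(K)>\kappa'/2$ or
$$
1-\frac{\kappa'}2\le\frac{3\kappa'}2\left(\frac{2L(K)}{\kappa'}\right)^\omega .
$$
Here $\omega>0$ depends only on $\kappa$ and $\kappa'$. In both cases $L(K)$ is at least a positive constant depending only on these two numbers. ∎

### C. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* The product $\mathbf A_i\mathbf B_j$ occurs in $p_Ap_B$ with exponent $a_i+N-1-j$ and multiplier $\lambda_i/\lambda_j$. Indices that differ by $\Delta$ are both early or both late.

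The exponent equals $k-1$ exactly when $j=a_i+N-k$. For early $i$ this means $j=i$. For late $i$ it means $j=i+\Delta$, with multiplier $\mu^{-i}/\mu^{-i-\Delta}=\mu^\Delta$.

The exponent equals $K-1$ exactly when $j=a_i-(K-N)$. For late $i$ this means $j=i$. For early $i$ it means $j=i-\Delta$, with multiplier $\mu^i/\mu^{i-\Delta}=\mu^\Delta$.

Treating blocks with out-of-range indices as zero, we obtain the coefficients
$$
[t^{k-1}]\,p_Ap_B=\sum_{i\text{ early}}\mathbf A_i\mathbf B_i+\mu^\Delta\sum_{i\text{ late}}\mathbf A_i\mathbf B_{i+\Delta},
$$
$$
[t^{K-1}]\,p_Ap_B=\sum_{i\text{ late}}\mathbf A_i\mathbf B_i+\mu^\Delta\sum_{i\text{ early}}\mathbf A_i\mathbf B_{i-\Delta}.
$$

The matrix $\boldsymbol\Gamma_j$ is the divided difference of $p_Ap_B$ at $j$ nodes. The divided difference of $t^e$ is $0$ for $e<j-1$ and $1$ for $e=j-1$. For larger $e$ it is a homogeneous polynomial of degree $e-j+1$ in the nodes. So, for fixed $\mu$, $\boldsymbol\Gamma_j$ converges to $[t^{j-1}]\,p_Ap_B$ as a bilinear map of $(\mathbf A,\mathbf B)$ when $\xi\to0$. The convergence is uniform over the finitely many choices of $T$.

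Choose $\mu$ small, and then $\xi$ small. Then $\boldsymbol\Gamma_k+\boldsymbol\Gamma_K$ is arbitrarily close to $\mathbf{AB}$, and $\boldsymbol\Gamma_k$ is arbitrarily close to $\sum_{i\text{ early}}\mathbf A_i\mathbf B_i$. The loss of this last sum is the fraction of late indices, which is $\Phi(k,K)$. ∎

*Proof of Theorem 4.2.* The function $\Phi(k,K)$ depends only on $(k/N,K/N)$. It is continuous, being locally a finite sum of continuous functions.

For the lower bound, apply Theorem 3.1 with $k=\kappa_0N$, $K=\kappa_1N$ and $K'=\kappa'N$, where $\kappa_1<\kappa'<\gamma$. The exponent $\omega$ and the ratio $N/D$ are fixed, so the error term tends to zero. Then let $\kappa'$ decrease to $\kappa_1$.

For the upper bound, apply Theorem 4.1 with $\delta=1/N$ and thresholds $\lfloor\kappa_iN-N^{2/3}\rfloor$ for $i=0,1$. These are admissible for large $N$. A binomial variable with mean $\kappa_iN$ has variance at most $\kappa_iN$. By Chebyshev's inequality, it falls below the corresponding threshold with probability $O(N^{-1/3})$. The claim follows from $\ell\le1$, the continuity of $\Phi$ and the lower bound. ∎

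### D. Proof of Theorem 5.1

*Lower bound on the loss.* Put $\theta'=\theta/(2N)$. Partition the compact set of symmetric matrices $\{y:0\preceq y\preceq I\}$ into finitely many cells of diameter at most $\theta'$ in operator norm. Colour each set $G$ of at most $2N-1$ workers by the cell containing $y_G$.

Apply Ramsey's theorem once for each cardinality. If $P\ge P_0(n,N,\theta)$, we obtain $2N-1$ workers among which all subsets of the same size have the same colour. Name these workers $1,\dots,2N-1$, and write $x_a=x_{[a]}$ and $y_a=y_{[a]}$. For $1\le a,b\le2N-1$, define
$$
d_{ab}=\tau\big((x_{a-1}-x_a)(y_{b-1}-y_b)\big).
$$
By (5), these numbers are nonnegative, and each row sum and column sum is at most $1/N$.

Apply Lemma A.1 with $S=[k]$, $H_a=[a]$ and $G_a=\{a+1,\dots,k\}$ for $0\le a\le k$. Replacing every $y_{G_a}$ by $y_{k-a}$ changes the bound by at most $\theta'$ in total, because $\sum_a\tau(x_{a-1}-x_a)\le1$. Hence
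$$
W(k)\ge\sum_{a=1}^k\tau\big((x_{a-1}-x_a)\,y_{k+1-a}\big)+\tau(x_k)-\theta'
=1-\sum_{a+b\le k+1}d_{ab}-\theta'.
$$
Sum over $1\le k\le T$, and use $(T+2-a-b)_+\le(\frac T2+1-a)_++(\frac T2+1-b)_+$. This gives
$$
\sum_{k=1}^T\big(1-W(k)\big)\le\sum_{a,b}d_{ab}\,(T+2-a-b)_++\theta\le\frac2N\sum_{a\ge1}\Big(\frac T2+1-a\Big)_++\theta .
$$
Both $2\sum_{a\ge1}(\frac T2+1-a)_+$ and $\sum_{k=1}^T\lceil k/2\rceil$ equal $j^2$ when $T=2j-1$, and both equal $j(j+1)$ when $T=2j$. This proves (3). Taking $T=2N-1$ and using $W(0)=1$ gives the bound on the area.

*Construction.* In Algorithm 1, replace the encoding polynomials by
$$
p_A(t)=\sum_{i=0}^{N-1}\mu^{i^2}\mathbf A_it^i,\qquad p_B(t)=\sum_{i=0}^{N-1}\mu^{i^2}\mathbf B_it^i .
$$
Both inputs are encoded with the same coefficients, so this scheme is a sketch. Since $(i+j)^2+(i-j)^2=2i^2+2j^2$,
$$
\mu^{-2i^2}\,[t^{2i}]\,p_Ap_B=\mathbf A_i\mathbf B_i+\sum_{j\ne0}\mu^{2j^2}\mathbf A_{i+j}\mathbf B_{i-j}.
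$$
From any $k\le2N-1$ workers, output $\sum_{i:\,2i+1\le k}\mu^{-2i^2}\boldsymbol\Gamma_{2i+1}$. As in Appendix C, choosing $\mu$ small and then $\xi$ small brings this arbitrarily close to the sum of the first $\lceil k/2\rceil$ block products, for all returned sets at once. That sum has loss $1-\lceil k/2\rceil/N$. ∎
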